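# A COUPLING PROOF OF THE FIRST-ORDER EXPANSION OF WEIGHTED DISTANCES BETWEEN PATCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem by which Delon and Desolneux justify binomial weights for comparing image patches under impulse noise. The theorem expands, to first order in $\alpha$, the mean of a nonnegatively weighted sum of order statistics. The sample is i.i.d., drawn from a mixture of a Dirac mass at $\alpha$ and a fixed law on $\mathbb R_+$ with no atom at $0$. The proof consists in drawing the sample for $\alpha=0$ and replacing its zeros by $\alpha$. It needs no conditioning and no additional hypothesis, and it gives an explicit bound on the remainder.

**Key words.** impulse noise, image patch, robust distance, order statistics, coupling.

## 1. Introduction

Denoising methods such as the Non Local means [1] depend on recognizing similar patches in a damaged image. Impulse noise makes this difficult, because a few corrupted pixels can dominate the Euclidean distance. One remedy is to weight each pixel with the help of an impulse detector, as in [7]. Another, proposed by Delon and Desolneux [3] and implemented in [4], is to sort the squared differences between two patches and to weight them by rank, using tails of a binomial distribution.

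These weights are supported by Theorem 3.1 of [3], in which the same binomial tails appear as first-order coefficients of the mean distance. The proof in [3], which is the only earlier one we know, conditions on two counting variables and subtracts two triple sums of conditional expectations. Our aim is to prove the full theorem without this computation. We build the two samples on one probability space and subtract their order statistics before averaging. With high probability, each difference is $\alpha$ times the indicator of a binomial event.

The general principle is classical. Comparing two values of a parameter on the same realization is the basis of perturbation analysis [5], which Hong [6] applies to quantiles. The effect of a perturbation of the data on a weighted sum of order statistics is also considered in [8, Section VI]. Our contribution is the application of this principle to the theorem of [3]. The proof uses no result from these works.

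Section 2 sets up the model and the notation. The theorem is stated and proved in Section 3, where we also compare the proof with other arguments.

## 2. Weighted distances between patches

**2.1. Noise model.** Consider two constant patches of $n$ pixels whose gray levels have squared difference $\alpha$. If pixels are corrupted independently with probability $p$, a pair of corresponding pixels is left intact with probability $q=(1-p)^2$, and its squared difference is then still $\alpha$. This leads to the following idealized model from [3], in which the law of the other differences is held fixed.

Let $n\ge1$, let $q\in[0,1]$, and let $dF$ be a probability distribution on $\mathbb R_+=[0,+\infty)$. For $\alpha\ge0$, the variables $X_1^{(\alpha)},\dots,X_n^{(\alpha)}$ are i.i.d. with law

$$q\,\delta_\alpha+(1-q)\,dF. \tag{2.1}$$

We write $p_\alpha=\mathbb P(Y\le\alpha)$, where $Y$ has law $dF$.

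**2.2. Mean distance.** Let $X_{(1)}^{(\alpha)}\le\dots\le X_{(n)}^{(\alpha)}$ be the sorted sample. For weights $w_1,\dots,w_n\in[0,+\infty)$, the mean distance is

$$D_w(\alpha)=\mathbb E\Big(\sum_{k=1}^n w_kX_{(k)}^{(\alpha)}\Big).$$

No moment of $dF$ is assumed finite, so the value $+\infty$ is allowed. The probability of at least $k$ successes in $n$ independent trials of probability $q$ is denoted by

$$\mathcal B(n,k,q)=\sum_{i=k}^n\binom ni q^i(1-q)^{n-i}.$$

## 3. Expansion of the mean distance

**3.1. First-order expansion.** The following statement is Theorem 3.1 of [3], with a bound on the remainder added.

**Theorem 3.1.** *In the setting of Section 2, suppose that $p_\alpha\to0$ as $\alpha\to0$. Then, for every $\alpha>0$,*

$$D_w(\alpha)=D_w(0)+\alpha\sum_{k=1}^n w_k\,\mathcal B(n,k,q)+R(\alpha),\qquad |R(\alpha)|\le n\,\alpha\,p_\alpha\sum_{k=1}^n w_k. \tag{3.1}$$

*In particular $R(\alpha)=o(\alpha)$, and the first-order coefficient does not depend on $dF$.*

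The choice of weights made in [3] follows from the Cauchy–Schwarz inequality: if $q>0$ and $\sum_k w_k^2$ is prescribed, the first-order coefficient is largest when $w_k$ is proportional to $\mathcal B(n,k,q)$.

*Proof.* Let $X_1,\dots,X_n$ be i.i.d. with law $q\delta_0+(1-q)dF$. The hypothesis gives $\mathbb P(Y=0)=0$, so $\mathbb P(X_i=0)=q$. Replacing every zero by $\alpha$ therefore produces an i.i.d. sample with law (2.1), which we take as $X_1^{(\alpha)},\dots,X_n^{(\alpha)}$. Set

$$\Delta_k=X_{(k)}^{(\alpha)}-X_{(k)}.$$

Since $X_i\le X_i^{(\alpha)}\le X_i+\alpha$ for all $i$, and the $k$-th smallest entry of a list is nondecreasing in each entry, we have $0\le\Delta_k\le\alpha$.

If no $X_i$ lies in $(0,\alpha)$, the sorted list stays sorted when its zeros are replaced by $\alpha$, so

$$\Delta_k=\alpha\,\mathbf 1_{\{X_{(k)}=0\}}. \tag{3.2}$$

By the union bound, (3.2) thus fails with probability at most $np_\alpha$. Both of its sides always lie in $[0,\alpha]$, so their means differ by at most $n\alpha p_\alpha$. Now $X_{(k)}=0$ means that at least $k$ of the $X_i$ are zero, which has probability $\mathcal B(n,k,q)$. Hence

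$$\big|\,\mathbb E\Delta_k-\alpha\,\mathcal B(n,k,q)\,\big|\le n\,\alpha\,p_\alpha .$$

Finally, $D_w(\alpha)=D_w(0)+\sum_k w_k\,\mathbb E\Delta_k$ by additivity of the expectation for nonnegative variables, whether or not $D_w(0)$ is finite. This gives (3.1). ∎

**3.2. Comparison of the different proofs.** The proof in [3] conditions on the number $k_0$ of values at the atom and on the number $l$ of other values below it. It introduces two families $m^\pm_{k,l}(\alpha)$ of conditional means of order statistics, and expands both $D_w(\alpha)$ and $D_w(0)$ in terms of them while tracking the shifts of the ranks. After subtraction, the term $l=0$ is shown to dominate, and an exchange of summations produces the binomial tails.

The event on which we establish (3.2) corresponds to this term $l=0$, so the identification of the dominant case is due to [3]. The simplification is that the other cases no longer have to be described, since the inequality $0\le\Delta_k\le\alpha$ handles all of them. The binomial tail then appears directly, as the probability that rank $k$ is occupied by a zero.

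One could also start from the classical distribution function of an order statistic [2] and the formula $\mathbb EZ=\int_0^\infty\mathbb P(Z>t)\,dt$ for $Z\ge0$. That route requires writing down the laws of both order statistics, integrating their difference and passing to the limit in the integral. The proof above avoids these steps, and uses only monotonicity of sorting and a union bound.

**3.3. Discussion.** The hypothesis on $p_\alpha$ says exactly that $dF$ has no atom at $0$, and it cannot be dropped. Take $dF=\delta_0$, $n=2$, $w=(1,0)$ and $0<q<1$. Then $D_w(\alpha)=q^2\alpha$, whereas $\mathcal B(2,1,q)=2q-q^2\ne q^2$.

## 4. Conclusion

The expansion of Delon and Desolneux follows, under its original hypotheses, from one observation: raising the zeros of a sorted nonnegative list to $\alpha$ leaves it sorted unless some entry lies strictly between $0$ and $\alpha$. The probability of finding a zero at each rank gives the first-order coefficient, and the probability of the exception bounds the remainder.

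## References

[1] A. Buades, B. Coll and J.-M. Morel, *A review of image denoising algorithms, with a new one*, Multiscale Model. Simul., 4 (2005), pp. 490–530.

[2] H. A. David and H. N. Nagaraja, *Order Statistics*, 3rd ed., Wiley, Hoboken, NJ, 2003.

[3] J. Delon and A. Desolneux, *A patch-based approach for removing impulse or mixed Gaussian-impulse noise*, SIAM J. Imaging Sci., 6 (2013), pp. 1140–1174.

[4] J. Delon, A. Desolneux and T. Guillemot, *PARIGI: a patch-based approach to remove impulse-Gaussian noise from images*, Image Processing On Line, 6 (2016), pp. 130–154.

[5] P. Glasserman, *Gradient Estimation via Perturbation Analysis*, Kluwer, Norwell, MA, 1991.

[6] L. J. Hong, *Estimating quantile sensitivities*, Oper. Res., 57 (2009), pp. 118–130.

[7] H. Hu, B. Li and Q. Liu, *Removing mixture of Gaussian and impulse noise by patch-based weighted means*, arXiv:1403.2482, 2014.

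[8] L. Lai and E. Bayraktar, *On the adversarial robustness of robust estimators*, arXiv:1806.03801, 2018.
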